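\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\rate}{\bar{\phi}}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Tight Violation Bounds for Convex Programs\\with Dependent Scenario Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With independent scenarios, a convex program in $d$ variables needs of the order of $(d+\log(1/\delta))/\epsilon$ sampled constraints to reach a probability of violation $\epsilon$ with confidence $1-\delta$. \citet{Lauer23} left open the extension of this guarantee to dependent scenarios. We show that it fails, even up to constants, under every positive uniform mixing rate, however fast. The basic counterexample is a linear program with a stationary sample on which the classical VC and Rademacher bounds remain valid. We also prove a matching upper bound. For every mixing rate $\rate$ and every $d\geq 2$, the worst-case sample complexity is of order
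$$
\frac{d+\log(1/\delta)}{\epsilon}+d\,\min\{k\geq 1:\ \rate(k)\leq \epsilon\delta k\},
$$
and the worst-case expected violation keeps its order $d/n$ if and only if $\rate(k)=O(1/\log k)$.
\end{abstract}

\section{Introduction}

Scenario-based optimization replaces an uncertain constraint by $n$ sampled instances, and bounds the probability that a new instance rejects the resulting solution. Two theories provide such bounds. The first uses uniform convergence, and applies to all feasible points when the constraint family has a small capacity \citep{Alamo09}. The second applies to the minimizer of a convex program. It involves only the number of variables, no matter how complicated the constraints are \citep{Campi08,Calafiore10}. Both assume independent scenarios, which excludes data recorded along a single trajectory.

\citet{Lauer23} proposed to remove this assumption from the first theory, and concluded by raising the same issue for the second one. The main bounds of that paper are stated without any restriction on the strength of the dependence. In this generality they are false, as a constant sequence shows (Example~\ref{ex:constant}). The meaningful form of the open issue is thus the following: {\em if the dependence is so weak that the bounds of learning theory do hold, do the convex bounds hold as well?}

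We answer in the negative, and determine what replaces the convex bounds for uniformly mixing ($\phi$-mixing) scenarios.

\paragraph{Related work}
For independent scenarios, the expected violation is at most $d/(n+1)$ \citep{Calafiore05}; see also the sampling lemma of \citet{Gartner01}. \citet{Campi08} and \citet{Calafiore10} obtained a binomial tail bound that cannot be improved. \citet{Bousquet20} proved a bound of the same order for all stable compression schemes, by deleting blocks of the sample. Recent exactness results, such as those of \citet{Calafiore26} and \citet{Paccagnan26}, also concern independent data.

For mixing data, the usual tool is the independent block technique of \citet{Yu94}. \citet{Mohri09,Mohri10} derived risk bounds for mixing sequences from a small Rademacher complexity or from uniform stability, but a general convex program has neither property. \citet{Dagan19} analyzed compression schemes under Dobrushin's condition, which restricts the law of each observation given all the others. We are not aware of earlier matching bounds for convex programs under uniform mixing.

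\paragraph{Contribution}
Let $\rate$ be a bound on the mixing coefficients. We show that dependence adds the term
\begin{equation}\label{eq:price}
\frac{d}{n\epsilon}\,\rate\left(\frac{n}{d}\right)
\end{equation}
to the worst-case probability that the violation exceeds $\epsilon$, up to constant factors outside and inside $\rate$.
\begin{itemize}
\item A linear program attains~\eqref{eq:price}, already in dimension two. Its sample differs from an independent one in less than one position on average (Sect.~\ref{sec:lower}).
\item For every positive rate, a single stationary sequence rules out the classical sample complexity with any multiplicative constant (Sect.~\ref{sec:single}).
\item For every convex program, the failure probability is at most of the order of~\eqref{eq:price} plus an exponential term (Sect.~\ref{sec:upper}).
\item These bounds determine the sample complexity and the expected violation, with no regularity assumption on the rate (Sect.~\ref{sec:complexity}).
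\end{itemize}

The construction borrows one-time pads \citep{Shannon49} and layered encryption \citep{Chaum81}, and lets the linear program do the decryption through ``big-$M$'' constraints. The upper bound starts from the block deletion of \citet{Bousquet20} and the decoupling of \citet{Yu94}. These leave an additive term $\rate(n/d)$. To gain the factor $d/(n\epsilon)$, we prove that failures come in short clumps along the sequence, a point of view that goes back to \citet{Aldous89}.

The results are worst-case statements: the hard program has a very large number of inequalities per scenario, and we made no attempt to obtain small constants.

\section{Preliminaries}

We fix the setting and record two elementary lemmas. Time intervals such as $(u,v]$ are sets of integers.

\subsection{Scenario framework}

Let $(X_t)_{t\in\Z}$ be a stationary sequence in a standard Borel space $\X$, and $\A_t=\sigma(X_s,\ s\leq t)$. A {\em convex program of dimension $d$} consists of a convex set $\Theta\subset\R^d$, a convex cost $J$, and a measurable function $f(x,\theta)$ that is convex in $\theta$. For a finite set $S\subset\Z$, let
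$$
\hat\theta_S=\argmin_{\theta\in\Theta} J(\theta)\quad\text{s.t.}\quad f(X_t,\theta)\leq 0,\quad t\in S.
$$
We require that the minimizer exists and is unique for every finite family of scenarios, and that it depends measurably on them. We write $\hat\theta_n$ when $S=[1,n]$. The {\em probability of violation} of a fixed $\theta$ is
$$
L(\theta)=P\{f(X_1,\theta)>0\},
$$
so that $L(\hat\theta_n)$ is a random variable. For independent scenarios, and under their standard regularity assumptions, \citet{Campi08} and \citet{Calafiore10} show that
\begin{equation}\label{eq:binomial}
P\{L(\hat\theta_n)>\epsilon\}\leq\sum_{i=0}^{d-1}\binom{n}{i}\epsilon^i(1-\epsilon)^{n-i}.
\end{equation}
Stationarity alone gives no bound of this kind.

\begin{example}[Repeated scenario]\label{ex:constant}
Let all the $X_t$ equal one uniform variable on $[0,1]$, and minimize $\theta\in[0,1]$ subject to $X_t\leq\theta$. The VC-dimension is $1$, yet $L(\hat\theta_n)>1/2$ with probability $1/2$ for all $n$. This contradicts Theorem~8 of \citet{Lauer23}. The same sequence contradicts Theorem~1 of that paper (take the sample mean) and its Theorems~3--5 (take one classifier of risk $1/2$). The symmetrization in the proofs of the latter needs a vector of differences to be jointly invariant under sign changes, whereas only each coordinate is symmetric. We use none of these statements.
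\end{example}

\begin{definition}[Uniform mixing]
For $k\geq1$, let
$$
\phi(k)=\sup\big\{|P(B\mid A)-P(B)|:\ A\in\A_0,\ P(A)>0,\ B\in\sigma(X_t,\ t\geq k)\big\}.
$$
A {\em mixing rate} is a nonincreasing function $\rate:\{1,2,\dots\}\to[0,1]$ that tends to zero. The sequence {\em has rate $\rate$} if $\phi(k)\leq\rate(k)$ for all $k$. We write
$$
a=\min\{k\geq1:\ \rate(k)\leq 1/24\}.
$$
\end{definition}

We will use the standard fact that, almost surely, the law of $(X_s)_{s\geq t+k}$ given $\A_t$ is within total variation distance $\phi(k)$ of its unconditional law. See \citet{Bradley05} for background.

\subsection{Basic tools}

The upper bounds use convexity only through the following classical property.

\begin{lemma}[Support scenarios]\label{lem:support}
Every finite set $S$ has a (random) subset $S_0$ with $|S_0|\leq d$ such that $\hat\theta_{S'}=\hat\theta_S$ whenever $S_0\subset S'\subset S$.
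\end{lemma}
\begin{proof}
The convex set $D=\{\theta\in\Theta: J(\theta)<J(\hat\theta_S)\}$ and the convex sets $\{\theta\in\Theta: f(X_t,\theta)\leq0\}$, $t\in S$, have no common point. By Helly's theorem, some subfamily of at most $d+1$ sets has none. It includes $D$, since the other sets contain $\hat\theta_S$. Let $S_0$ index its other members. Then $\hat\theta_S$ is feasible and optimal for $S'$, and uniqueness concludes.
\end{proof}

The second tool says that a {\em fixed} set is visited about as quickly as under independence, whatever the decay of $\rate$ (proof in App.~\ref{app:hitting}).

\begin{lemma}[Visiting a fixed set]\label{lem:hitting}
Let the sequence have rate $\rate$, let $\epsilon\in(0,1)$ and $m=\lfloor 20a/\epsilon\rfloor$. If $P\{X_1\in A\}\geq\epsilon$, then, for all $\ell\geq1$,
$$
P\{X_1\notin A,\dots,X_\ell\notin A\}\leq q(\ell):=16^{-\lfloor \ell/m\rfloor}.
$$
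\end{lemma}

\section{Lower bounds on the probability of violation}
\label{sec:lower}

Although each fixed $\theta$ with $L(\theta)>\epsilon$ is rejected exponentially fast, the minimizer can be much less reliable. The following is our main construction (proof in App.~\ref{app:lower}).

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\geq2$, $n\geq4d$ and $\gamma\in[0,1]$. There are a stationary sequence on a finite set $\X$ and a convex program of dimension $d$, with $\Theta$ a polytope, $J$ linear and each $f(x,\cdot)$ a maximum of finitely many affine functions, such that:
\begin{enumerate}
\item[(i)] $\phi(1)\leq\gamma$, and $\phi(j)=0$ for all $j>\lceil 5n/d\rceil$;
\item[(ii)] the sequence can be coupled with an i.i.d.\ sequence $(X'_t)$ with the same marginal, so that
$$
P\big\{|\{t\in[1,n]: X_t\neq X'_t\}|\geq j\big\}\leq 2^{-j},\qquad j\geq1;
$$
\item[(iii)] for all $\epsilon\in[d/n,1/4]$,
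$$
P\{L(\hat\theta_n)>\epsilon\}\geq\frac{\gamma d}{1600\,n\epsilon}.
$$
\end{enumerate}
\end{theorem}

For $\gamma=\rate(\lceil5n/d\rceil)$, the sequence has rate $\rate$ by (i), and (iii) reads
\begin{equation}\label{eq:lower}
P\{L(\hat\theta_n)>\epsilon\}\geq\frac{d}{1600\,n\epsilon}\,\rate\left(\left\lceil\frac{5n}{d}\right\rceil\right).
\end{equation}

Property (ii) separates the two theories. Take any model class and any loss with values in $[0,B]$. With probability at least $1-\delta$, the empirical risks on $(X_t)_{t\leq n}$ and $(X'_t)_{t\leq n}$ differ by at most $B\log_2(1/\delta)/n$, for all models at once. So every uniform risk bound for i.i.d.\ data holds on this sample, after adding this quantity to the empirical risk and doubling $\delta$. This covers the VC, fast-rate and Rademacher bounds considered by \citet{Lauer23}.

The idea of the construction is as follows. Each scenario has a random identifier and a random key. On rare occasions, a scenario also carries a message that lists the identifiers of its $n$ predecessors. The program exempts the listed scenarios from their main constraint. If the message arrives within the last $d/\epsilon$ steps or so, the solution is fitted to too few scenarios and fails.

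A list written in clear would create a dependence of range $n$. We therefore cut it into about $d/3$ layers, and encrypt each layer with the keys of regularly spaced scenarios lying between that layer and the message. Any gap of length about $3n/d$ hides one of these keys, which makes the two sides of the gap independent. The program, however, sees the whole sample, and spends two variables on retrieving each key.

The usual remedy against dependence, passing to a smaller ``effective'' sample, does not improve the worst case.

\begin{example}[Thinning]
Let $n=sn'$ with $n'\geq4d$, and suppose that only $X_s,X_{2s},\dots,X_n$ are used. Interleave $s$ independent copies of the sequence of Theorem~\ref{thm:lower}, built for $n'$, $d$ and $\gamma=\rate(\lceil6n/d\rceil)/s$. The result is stationary. It has $\phi(1)\leq s\gamma$, since total variation is subadditive over products, and $\phi(j)=0$ for $j>s\lceil5n'/d\rceil$. As $s\lceil5n'/d\rceil\leq6n/d$, it has rate $\rate$. For $\epsilon\in[d/n',1/4]$, the thinned program fails with probability at least $d\,\rate(\lceil6n/d\rceil)/(1600\,n\epsilon)$.
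\end{example}

\subsection{A single sequence for all sample sizes}
\label{sec:single}

The sequence of Theorem~\ref{thm:lower} depends on $n$ and $d$. A product construction removes this dependence.

\begin{corollary}[No positive rate suffices]\label{cor:single}
Let $\rate$ be a mixing rate with $\rate(k)>0$ for all $k$. There is a stationary sequence of rate $\rate$ for which no constant $C$ has the following property: for all $d,\epsilon,\delta$ and all convex programs of dimension $d$, $n\geq C(d+\log(1/\delta))/\epsilon$ implies $P\{L(\hat\theta_n)>\epsilon\}\leq\delta$.
\end{corollary}
\begin{proof}
For each pair $(n,d)$ with $d\geq2$ and $n\geq4d$, take an independent sequence from Theorem~\ref{thm:lower} with $\gamma=n^{-3}\rate(\lceil5n/d\rceil)$. Let $X_t$ collect all their values at time $t$. Its coefficient $\phi(j)$ is at most the sum of those of the components. By (i), each of these is at most $n^{-3}\rate(j)$, so $\phi(j)\leq\rate(j)\sum_{n\geq8}n^{-2}\leq\rate(j)$.

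Given $C$, fix an integer $\kappa\geq\max\{4,8C\}$, and set $n=\kappa d$, $\epsilon=1/4$ and $\delta=e^{-d}$. The program of the component $(n,d)$ fails with probability at least $\rate(5\kappa)/(400\kappa^4d^3)$. This exceeds $\delta$ for large $d$.
\end{proof}

\section{Matching upper bounds}
\label{sec:upper}

In this section, we fix a convex program of dimension $d$, a sequence of rate $\rate$ and $\epsilon\in(0,1)$, with $m$ and $q$ as in Lemma~\ref{lem:hitting}. Call an index set $S$ {\em bad} if $L(\hat\theta_S)>\epsilon$. We will treat several deterministic finite sets $S_1,\dots,S_R$ together. Let $N$ be the number of bad sets among them, and $N^B$ the number of bad sets among $S_1\setminus B,\dots,S_R\setminus B$.

The first step tests each solution on a block that it does not use. The cost of the dependence is paid only once for the whole family (proof in App.~\ref{app:deletion}).

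\begin{lemma}[Block deletion]\label{lem:deletion}
Let $B_1,\dots,B_{2d}\subset(u,\infty)$ be disjoint intervals of length $3\ell$, each contained in all the sets $S_i$. Then, almost surely,
$$
P\{N\geq1\mid\A_u\}\leq6\rate(\ell)+\frac{q(\ell)}{d}\sum_{b=1}^{2d}\E[N^{B_b}\mid\A_u].
$$
\end{lemma}

The second step shows that, when the sets end at well separated times, a first failure is followed by at most one more on average, however large $R$ is (proof in App.~\ref{app:clump}).

\begin{lemma}[Failures come in short clumps]\label{lem:clump}
Let $T=6dm$ and $t_i=t_0+iT$. If $(t_1,t_i]\subset S_i\subset(-\infty,t_i]$ for $i=1,\dots,R$, then
$$
\E N\leq2P\{N\geq1\}.
$$
\end{lemma}

By stationarity, the cost $\rate(\ell)$ can then be shared among many shifts of the sample.

\begin{theorem}[Upper bound]\label{thm:upper}
For any convex program of dimension $d$, any stationary sequence of rate $\rate$, any $\epsilon\in(0,1)$ and any $n\geq360\,ad/\epsilon$,
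$$
P\{L(\hat\theta_n)>\epsilon\}\leq\exp\left(-\frac{n\epsilon}{520\,a}\right)+\frac{3840\,ad}{n\epsilon}\,\rate\left(\left\lfloor\frac{n}{18d}\right\rfloor\right).
$$
\end{theorem}
\begin{proof}
Let $\ell=\lfloor n/(18d)\rfloor$ and $R=\lfloor n/(2T)\rfloor+1$. The assumption on $n$ gives $n\geq18dm$, so $\ell\geq m$. For $i=1,\dots,R$, let $t_i=n+(i-1)T$ and $S_i=(t_i-n,t_i]$. Each $S_i$ contains $(n/2,t_i]$. Fix $3d$ disjoint intervals of length $3\ell$ in $(n/2,n]$.

Let $\nu_j$ be the largest expected number of bad sets that can be obtained by deleting the same $j$ of these intervals from all the $S_i$. Then $\nu_d\leq R$, and stationarity gives $\nu_0=R\,P\{L(\hat\theta_n)>\epsilon\}$. After $j<d$ deletions, the family still satisfies the assumption of Lemma~\ref{lem:clump}, and at least $2d$ intervals remain. Lemmas~\ref{lem:clump} and~\ref{lem:deletion} therefore give
$$
\nu_j\leq12\rate(\ell)+4q(\ell)\,\nu_{j+1},\qquad j=0,\dots,d-1.
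$$
Since $4q(\ell)\leq4^{-\lfloor\ell/m\rfloor}\leq1/4$, iterating and dividing by $R$ yields
$$
P\{L(\hat\theta_n)>\epsilon\}\leq\frac{16\rate(\ell)}{R}+4^{-d\lfloor\ell/m\rfloor}.
$$
To conclude, use $R\geq n/(12dm)\geq n\epsilon/(240ad)$ and $d\lfloor\ell/m\rfloor=d\lfloor n/(18dm)\rfloor\geq n/(36m)\geq n\epsilon/(720a)$, together with $720/\log4<520$.
\end{proof}

\section{Application to the sample complexity of random programs}
\label{sec:complexity}

We now combine the two bounds. Throughout, $c$ and $C$ are positive absolute constants, and the {\em worst case} is taken over all convex programs of dimension $d$ and all stationary sequences of rate $\rate$. Independent sequences are included, and the following standard example accounts for their contribution.

\begin{example}[Independent scenarios]\label{ex:iid}
Let $\epsilon\leq1/4$. Draw i.i.d.\ scenarios $(i,h)$, with $i$ uniform on $\{1,\dots,d\}$ and $h$ an independent Bernoulli variable of mean $2\epsilon$. Minimize $\sum_i\theta_i$ over $[0,1]^d$ subject to $\theta_i\geq h$. Then $L(\hat\theta_n)>\epsilon$ whenever fewer than $d/2$ scenarios have $h=1$. By Markov's inequality and $1-2\epsilon\geq e^{-4\epsilon}$,
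$$
P\{L(\hat\theta_n)>\epsilon\}\geq\max\{1-4n\epsilon/d,\ e^{-4n\epsilon}\}.
$$
\end{example}

\subsection{Sample complexity for an arbitrary mixing rate}

Let $n(\epsilon,\delta)$ be the smallest positive integer such that $P\{L(\hat\theta_n)>\epsilon\}\leq\delta$ holds in the worst case for all $n\geq n(\epsilon,\delta)$.

\begin{theorem}[Sample complexity]\label{thm:complexity}
Let $\rate$ be any mixing rate, $d\geq2$, $\epsilon\in(0,1/4]$ and $\delta\in(0,1/2]$. Define
$$
k^*=\min\{k\geq1:\ \rate(k)\leq\epsilon\delta k\},\qquad
\Psi=\frac{d+\log(1/\delta)}{\epsilon}+dk^*.
$$
Then $c\,\Psi\leq n(\epsilon,\delta)\leq Ca\,\Psi$.
\end{theorem}
\begin{proof}
Let $n\geq7680\,a\Psi$. The first term in Theorem~\ref{thm:upper} is at most $\delta/2$. Moreover $\lfloor n/(18d)\rfloor\geq k^*$, so the second term is at most $3840\,adk^*\delta/n\leq\delta/2$. This proves the upper bound.

Example~\ref{ex:iid} gives $n(\epsilon,\delta)\geq d/(8\epsilon)$ and $n(\epsilon,\delta)\geq\log(1/\delta)/(4\epsilon)$. Hence $n=8n(\epsilon,\delta)$ satisfies $n\geq d/\epsilon\geq4d$, and~\eqref{eq:lower} applies. It shows that $\rate(\lceil5n/d\rceil)\leq1600\,\epsilon\delta n/d$. By monotonicity, $k^*\leq\lceil1600\,n/d\rceil$, and so $dk^*\leq1601\,n$.
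\end{proof}

If $\rate(k_0)=0$ for some $k_0$, then $k^*\leq k_0$. Together with Corollary~\ref{cor:single}, this shows that a rate guarantees the classical sample complexity up to a constant {\em if and only if it vanishes from some point on}.

\begin{example}[Geometric and polynomial mixing]
For $\rate(k)=e^{-k}$, the sample complexity is of order
$$
\frac{d+\log(1/\delta)}{\epsilon}+d\log\frac1\delta .
$$
The dimension and the confidence, which enter additively under~\eqref{eq:binomial}, now multiply. For $\rate(k)=k^{-\alpha}$ with a fixed $\alpha>0$, it is of order
$$
\frac{d+\log(1/\delta)}{\epsilon}+\frac{d}{(\epsilon\delta)^{1/(1+\alpha)}},
$$
which is polynomial in $1/\delta$.
\end{example}

\subsection{Expected probability of violation}

The bound $d/(n+1)$ on the mean tolerates far more dependence than the tail bound does.

\begin{theorem}[Expected violation]\label{thm:mean}
Let $d\geq2$ and $n\geq18d$. The worst-case value $\mathcal{E}_n$ of $\E L(\hat\theta_n)$ satisfies
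$$
c\,\frac dn\left(1+\rate\left(\left\lceil\frac{5n}{d}\right\rceil\right)\log\frac nd\right)
\leq\mathcal{E}_n\leq
Ca\,\frac dn\left(1+\rate\left(\left\lfloor\frac{n}{18d}\right\rfloor\right)\log\frac nd\right).
$$
In particular, $\mathcal{E}_n=O(d/n)$ if and only if $\rate(k)=O(1/\log k)$.
\end{theorem}
\begin{proof}
Write $\E L(\hat\theta_n)=\int_0^1P\{L(\hat\theta_n)>\epsilon\}\,d\epsilon$. For the upper bound, bound the integrand by $1$ below $360\,ad/n$, and by Theorem~\ref{thm:upper} above this value.

The program and the sequence of Theorem~\ref{thm:lower} do not depend on $\epsilon$. We can thus integrate~\eqref{eq:lower} over $[d/n,1/4]$, which produces the factor $\log(n/(4d))\geq\frac12\log(n/d)$. Finally, Example~\ref{ex:iid} with $\epsilon=d/(8n)$ gives $\mathcal{E}_n\geq d/(16n)$. The average of these two lower bounds has the stated form.
\end{proof}

\section{Conclusions}

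The convex theory of scenario optimization is more sensitive to dependence than uniform convergence is. One altered scenario barely moves the empirical risks, but it can make a linear program ignore almost all the others. Under uniform mixing, the worst-case price is~\eqref{eq:price}. As a result, the classical mean violation survives down to the rate $1/\log k$, whereas the classical sample complexity requires a finite range of dependence.

Our lower bounds concern the minimizer of the sampled program. We do not know whether a different procedure, for instance one that validates its solutions on later scenarios, can recover the classical sample complexity for every rate. The sharp dependence on $a$, and constants small enough for practical use, also remain to be found.

\appendix

\section{Proof of Lemma~\ref{lem:hitting}}
\label{app:hitting}

Let $b=\lceil2a/\epsilon\rceil$, let $V$ count the visits to $A$ during $[1,b]$, and let $p=P\{V\geq1\}$. We claim that $p>1/2$.

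Suppose that $p\leq1/2$. Let $\tau_1$ be the first visit at a positive time, and $\tau_{i+1}$ the first visit at or after $\tau_i+a$. Given $\{\tau_i=s\}\in\A_s$, a visit during $[s+a,b]$ has probability at most $p+\rate(a)\leq13/24$. Hence $P\{\tau_i\leq b\}\leq p\,(13/24)^{i-1}$. Every visit lies in some interval $[\tau_i,\tau_i+a)$, so $\E V\leq24ap/11<2a$. This contradicts $\E V\geq b\epsilon\geq2a$.

Now cut time into periods of length $a+b\leq4a/\epsilon$. Given everything before a period, its last $b$ steps miss $A$ with probability at most $1-p+\rate(a)\leq13/24$. The interval $[1,\ell]$ contains at least $5\lfloor\ell/m\rfloor$ periods, and $(13/24)^5<1/16$.

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Set
$$
r=\max\{1,\lfloor d/3\rfloor\},\qquad k=\lceil n/r\rceil,\qquad\rho=\frac{\gamma}{2n},\qquad G=\Z/4n^2\Z.
$$
Then $d/5\leq r\leq d$, $k\leq\min\{n,\lceil5n/d\rceil\}$ and $n\leq rk\leq2n$.

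\paragraph{The sequence.}
For every $t\in\Z$, draw the following {\em base variables}, all mutually independent:
\begin{itemize}
\item an identifier $I_t$, uniform on $G$;
\item a key $K_t=(K_t^{i,j})_{1\leq i<j\leq r}$, with independent entries uniform on $G^k$;
\item a color $C_t$, uniform on $\{1,\dots,r\}$;
\item a height $H_t$, uniform on $\{1/n,2/n,\dots,1\}$;
\item a flag $F_t$, equal to $1$ with probability $\rho$ and to $0$ otherwise.
\end{itemize}
Define the {\em layers}
\begin{equation}\label{eq:layers}
W_t^j=\big(I_{t-(j-1)k-1},\dots,I_{t-jk}\big)+\sum_{i=1}^{j-1}K_{t-ik}^{i,j}\ \in G^k,\qquad j=1,\dots,r.
\end{equation}
Let $M_t$ be the message $(W_t^1,\dots,W_t^r)$ if $F_t=1$, and a blank symbol $\bot$ otherwise. The scenarios $X_t=(I_t,K_t,C_t,H_t,M_t)$ form a stationary sequence on a finite set.

\paragraph{Proof of (i).}
The past $(X_t)_{t\leq0}$ is a function of the base variables at times $t\leq0$. Let $D$ be the event that no time in $[1,rk]$ is flagged. On $D$, the future $(X_t)_{t\geq1}$ is a function of the base variables at positive times. So, for a past event $A$ and a future event $B$, the event $B\cap D$ is independent of $A$, as is $D$. Both $P(B\mid A)$ and $P(B)$ then lie between $P(B\cap D)$ and $P(B\cap D)+P(D^c)$. This gives $\phi(1)\leq rk\rho\leq\gamma$.

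Next, write each $t>k$ as $t=s+ik$ with $s\in[1,k]$ and $i\geq1$. A layer $W_t^j$ with $j\leq i$ involves only identifiers at positive times and keys at times larger than $k$. A layer with $j>i$, which we call masked, contains exactly one summand taken from the keys $K_1,\dots,K_k$, namely $K_s^{i,j}$. Distinct pairs $(t,j)$ use distinct summands.

Hence, given all the base variables other than $K_1,\dots,K_k$, the masked layers are independent and uniform. The family of masked layers is therefore independent of those base variables. Now $(X_t)_{t>k}$ is a function of the masked layers and of the base variables at positive times other than $K_1,\dots,K_k$. It is thus independent of the past, and $\phi(k+1)=0$.

\paragraph{Proof of (ii).}
The $rk$ identifiers in~\eqref{eq:layers} are independent, uniform, and independent of the keys. So $(W_t^1,\dots,W_t^r)$ is uniform on $G^{rk}$, and it is independent of the base variables at time $t$. Define $X'_t$ like $X_t$, with this vector replaced by a fresh uniform one. The sequence $(X'_t)$ is i.i.d., has the same marginal, and differs from $(X_t)$ only at flagged times. The probability of at least $j$ flags in $[1,n]$ is at most $(n\rho)^j\leq2^{-j}$.

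\paragraph{Decoding.}
Let $\Sigma$ be the disjoint union of $\{\bot\}$, the set of messages and the set of keys. A {\em path} is a word $u=(u_1,\dots,u_j)$, with $1\leq j\leq r$, in which $u_1$ is a message and the other letters are keys. It decodes the vectors
$$
u_1^l-\sum_{i=1}^{l-1}u_{i+1}^{i,l}\ \in G^k,\qquad l=1,\dots,j.
$$
Let $\mathrm{list}(u)\subset G$ be the set of all their entries, and $\mathrm{next}(u)$ the last entry of the last vector. Let $\bar u\in\Sigma^r$ be $u$ followed by blanks. By~\eqref{eq:layers}, for a flagged time $t$, the path $u=(M_t,K_{t-k},\dots,K_{t-(j-1)k})$ has
\begin{equation}\label{eq:decode}
\mathrm{list}(u)=\{I_s:\ t-jk\leq s<t\},\qquad\mathrm{next}(u)=I_{t-jk}.
\end{equation}

\paragraph{The program.}
Assign to the letters $\sigma\in\Sigma$ distinct unit vectors $e(\sigma)\in\R^2$ with angles in $[0,\pi/4]$, and with $e(\bot)=(1,0)$. Let $Q$ be the convex hull of these vectors and the origin. Choose $\Lambda\geq1$ so large that $\Lambda(1-\inner{e(\sigma)}{e(\sigma')})\geq1$ whenever $\sigma\neq\sigma'$.

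The variables are $y_1,\dots,y_r\in Q$ and $z\in[0,1]^r$. For $d\geq3$, this makes $3r\leq d$ real variables, and the remaining ones range over $[0,1]$ and enter no constraint. For $d=2$, we have $r=1$ and we replace $z_1$ by the constant $0$. For a word $u$ of length $j\leq r$, define the affine function
$$
\Delta(u)=\sum_{i=1}^j\big(1-\inner{y_i}{e(u_i)}\big).
$$
Each summand lies in $[0,1]$, and vanishes only if $y_i=e(u_i)$. The scenario $x=(\iota,\kappa,\chi,h,\mu)$ imposes:
\begin{enumerate}
\item[(C1)] if $\mu\neq\bot$, then $y_1$ lies on the segment from the origin to $e(\mu)$;
\item[(C2)] $1-\inner{y_{j+1}}{e(\kappa)}\leq\Lambda\Delta(u)$ for every path $u$ of length $j<r$ with $\mathrm{next}(u)=\iota$;
\item[(C3)] if $\mu=\bot$, then $h-z_\chi\leq\Lambda\Delta(\bar u)$ for every path $u$ with $\iota\notin\mathrm{list}(u)$.
\end{enumerate}
These are finitely many affine inequalities, which we gather into $f(x,\theta)\leq0$ by taking a maximum. The left-hand sides of (C2) and (C3) never exceed $1$, so $y_1=\dots=y_r=0$ is feasible for all scenarios.

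We optimize lexicographically. First maximize, in turn, the first coordinates of $y_1,\dots,y_r$; then minimize $z_1,\dots,z_r$; then minimize the remaining coordinates. Only finitely many feasible polytopes can occur, and each has finitely many vertices. So, for a small enough $\eta>0$, the linear cost $J$ with weights $\pm1,\pm\eta,\pm\eta^2,\dots$ in this order has the lexicographic optimum as its unique minimizer on each of them.\footnote{\citet{Campi08} also ask for feasible sets with nonempty interior. To obtain this, subtract a small positive constant from $f$ and perturb $J$ generically. As the perturbations vanish, the finitely many minimizers converge to the original ones, so every violated constraint remains violated.}

\paragraph{The solution.}
For $t\in[1,n]$, let $E_t$ be the event that $t$ is the only flagged time in $[1,n]$ and that the identifiers $I_s$, $s\in(-n,n]$, are distinct. These events are disjoint, and
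\begin{equation}\label{eq:Et}
P(E_t)\geq\rho\,(1-n\rho)\left(1-\binom{2n}{2}\frac{1}{4n^2}\right)\geq\frac\rho4.
\end{equation}
On $E_t$, let $j=\lceil t/k\rceil\leq r$, so that $-n<t-jk\leq0<t-(j-1)k$. Define
$$
w=(M_t,K_{t-k},\dots,K_{t-(j-1)k}),\qquad z^*_\chi=\max\{H_s:\ t<s\leq n,\ C_s=\chi\},
$$
with $\max\emptyset=0$. For $d\geq3$, we claim that $\hat\theta_n$ has $y_i=e(\bar w_i)$ for all $i$, and $z=z^*$.

This point is feasible. It satisfies (C1). By the choice of $\Lambda$, it satisfies (C2) for every path that is not a prefix of $w$, and (C3) for every path other than $w$. By~\eqref{eq:decode}, the prefix of $w$ of length $i$ points to $I_{t-ik}$. For $i<j$, only the scenario at time $t-ik$ has this identifier, and its key is $w_{i+1}$, so (C2) holds. For $i=j$, no scenario of the sample has it. Lastly, by~\eqref{eq:decode} again, (C3) with $u=w$ is imposed exactly by the scenarios at times $s>t$, and holds by the definition of $z^*$.

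This point is also optimal. By (C1), the first step of the optimization gives $y_1=e(w_1)$. The constraints (C2) at times $t-k,\dots,t-(j-1)k$ then force, one after the other, $y_i=e(w_i)$ for $i=2,\dots,j$. For $i>j$, the first coordinate of $y_i$ is maximal only at $e(\bot)$. Thus $\Delta(\bar w)=0$, and (C3) forces $z\geq z^*$. This proves the claim.

For $d=2$, (C1) gives $y_1=\lambda e(M_t)$ with $\lambda\in[0,1]$. On this segment, (C3) holds for all $u\neq w$, and for $u=w$ it amounts to $\Lambda(1-\lambda)\geq z^*_1$. The optimum therefore has $\Lambda\Delta(\bar w)=z^*_1$.

In both cases, $\hat\theta_n$ violates (C3) for every unflagged scenario with $\iota\notin\mathrm{list}(w)$ and $h>z^*_\chi$. Since $|\mathrm{list}(w)|\leq2n$ and $n\geq8$, we obtain, on $E_t$,
\begin{equation}\label{eq:violation}
L(\hat\theta_n)\geq(1-\rho)\left(1-\frac{1}{2n}\right)\frac1r\sum_{\chi=1}^r(1-z^*_\chi)\geq\frac{1}{2r}\sum_{\chi=1}^r(1-z^*_\chi).
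\end{equation}

\paragraph{Proof of (iii).}
Call a time $s$ {\em tall} if $H_s>1-4\epsilon$. This has probability $\lceil4\epsilon n\rceil/n\leq5\epsilon$, and the heights are independent of $E_t$. Suppose that $n-t\leq r/(20\epsilon)$. By Markov's inequality, with probability at least $1/2$ given $E_t$, fewer than $r/2$ times in $(t,n]$ are tall. More than $r/2$ colors then have $1-z^*_\chi\geq4\epsilon$, and~\eqref{eq:violation} gives $L(\hat\theta_n)>\epsilon$.

As $r/(20\epsilon)<n$, at least $r/(20\epsilon)$ values of $t\in[1,n]$ qualify. Summing over them with~\eqref{eq:Et},
$$
P\{L(\hat\theta_n)>\epsilon\}\geq\frac{r}{20\epsilon}\cdot\frac\rho4\cdot\frac12=\frac{\gamma r}{320\,n\epsilon}\geq\frac{\gamma d}{1600\,n\epsilon}.
$$

\section{Proof of Lemma~\ref{lem:deletion}}
\label{app:deletion}

For a block $B=(v,v+3\ell]$, let
$$
Y=(X_t)_{v+\ell<t\leq v+2\ell},\qquad U=(X_t)_{t>v+3\ell}.
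$$
Let $E_B$ be the event that, for some $i$, the set $S_i\setminus B$ is bad and $\hat\theta_{S_i\setminus B}$ satisfies all the constraints in $Y$.

If some $S_i$ is bad, at least $d$ of the $2d$ blocks avoid the subset given by Lemma~\ref{lem:support}. For each such block $B$, we have $\hat\theta_{S_i\setminus B}=\hat\theta_{S_i}$, and $E_B$ occurs. Hence
\begin{equation}\label{eq:count}
\mathbf{1}_{N\geq1}\leq\frac1d\sum_{b=1}^{2d}\mathbf{1}_{E_{B_b}}.
\end{equation}

Fix $B$ and condition on $\A_v$. Then $E_B$ is determined by $(Y,U)$, while the solutions $\hat\theta_{S_i\setminus B}$ and the count $N^B$ are determined by $U$ alone. The conditional law of $(Y,U)$ is within total variation distance $\rate(\ell)$ of its unconditional law. The latter is within $\rate(\ell)$ of the product of the laws of $Y$ and $U$.

Under this product law, and given $U$, each bad solution satisfies the constraints in $Y$ with probability at most $q(\ell)$, by Lemma~\ref{lem:hitting}. So $E_B$ has probability at most $\min\{1,q(\ell)N^B\}$ given $U$. This function of $U$ has values in $[0,1]$, and returning to the conditional law of $U$ changes its mean by at most $\rate(\ell)$. Altogether,
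$$
P(E_B\mid\A_v)\leq3\rate(\ell)+q(\ell)\,\E[N^B\mid\A_v].
$$
Since $v\geq u$, the same inequality holds given $\A_u$. Inserting it into~\eqref{eq:count} proves the lemma.

\section{Proof of Lemma~\ref{lem:clump}}
\label{app:clump}

We prove two statements by a joint induction on $R$. They concern all origins $t_0$ and all families of finite sets with $S_i\subset(-\infty,t_i]$, and hold almost surely.
\begin{enumerate}
\item[($\mathrm{A}_R$)] If $(t_0,t_i]\subset S_i$ for all $i\leq R$, then $\E[N\mid\A_{t_0}]\leq1$.
\item[($\mathrm{B}_R$)] If $(t_1,t_i]\subset S_i$ for all $i\leq R$, then $\E[N\mid\A_{t_0}]\leq2P\{N\geq1\mid\A_{t_0}\}$.
\end{enumerate}
The lemma follows from ($\mathrm{B}_R$) by taking expectations. Statement ($\mathrm{A}_0$) is trivial. Assume that ($\mathrm{A}_{R'}$) holds for all $R'<R$.

To prove ($\mathrm{B}_R$), let $D_i\in\A_{t_i}$ be the event that $S_i$ is the first bad set. The sets $S_{i+1},\dots,S_R$ satisfy the assumption of ($\mathrm{A}_{R-i}$) with origin $t_i$. Thus $\E[N\mid\A_{t_i}]\leq2$ on $D_i$, and
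$$
\E[N\mid\A_{t_0}]=\sum_{i=1}^R\E\big[\mathbf{1}_{D_i}\,\E[N\mid\A_{t_i}]\ \big|\ \A_{t_0}\big]\leq2P\{N\geq1\mid\A_{t_0}\}.
$$

To prove ($\mathrm{A}_R$), cut $(t_0,t_1]$ into $2d$ blocks of length $3m$. They are contained in all the $S_i$. For each block $B$, the sets $S_i\setminus B$ satisfy the assumption of ($\mathrm{B}_R$), so $\E[N^B\mid\A_{t_0}]\leq2$. Since $\rate(m)\leq1/24$ and $q(m)=1/16$, Lemma~\ref{lem:deletion} gives
$$
P\{N\geq1\mid\A_{t_0}\}\leq\frac{6}{24}+\frac{4d}{16d}=\frac12.
$$
Applying ($\mathrm{B}_R$) to the original family now yields $\E[N\mid\A_{t_0}]\leq1$, which completes the induction.

\end{document}
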